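\documentclass{scrartcl}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Two rotation invariants per order determine a plane curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Diehl described all rotation invariants of a plane curve that are linear in its iterated integrals.
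  In order $2n$ they form a space of dimension $\binom{2n}{n}$.
  We show that two of them are enough: the concatenation products $I_1^n$ and $I_1^{n-1}I_2$
  of the distance invariant $I_1$ and the area invariant $I_2$.
  They give an exact formula for the distance, measured in reduced length,
  between the rotation orbits of any two curves of bounded variation.
  Restricted to $n\in\Lambda$, they determine every curve up to rotation and tree-like equivalence
  if and only if $\sum_{n\in\Lambda}1/n=\infty$.
  They are algebraically independent and can be computed in polynomial time.
  For every compact subgroup of $O(d)$, finitely many sequences of invariants suffice in the same way.
\end{abstract}

\section{Introduction}

A pen stroke, a contour or a recorded trajectory is a plane curve whose orientation is often an accident of measurement.
To compare such curves one wants numbers that do not change under rotation.
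There should be enough of them to tell different shapes apart, and few enough to be computed.

Diehl \cite{Diehl} proposed to take these numbers from the \textit{signature}, the collection of iterated integrals of the curve.
His main result lists all linear combinations of iterated integrals that are rotation invariant.
Diehl and Reizenstein \cite{DR} treated higher dimensions and other groups,
and conjectured that the invariants determine the curve up to the group action and tree-like equivalence.
Diehl, Prei\ss, Ruddy and Tapia \cite{DPRT} constructed minimal sets of invariants
that determine a generic truncated signature up to an orthogonal map.
They also announce a proof, by Diehl, Lyons, Ni and Prei\ss, that the set of all invariants separates orbits for every compact group.
These approaches work with the whole signature.
In the plane, fixing its first $N$ levels up to rotation takes about $2^{N+1}/N$ functions.

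We show that exponentially many invariants are not needed to determine the \emph{curve}.
Two explicit invariants in each even order suffice, for all curves of bounded variation and with no genericity assumption.
They even give the exact distance between two orbits (Theorem \ref{thm:distance}).
Most orders can be discarded as well, and M\"untz's condition says precisely which sets of orders are enough (Theorem \ref{thm:muntz}).

Our tool is the hyperbolic development, which Hambly and Lyons \cite{HL} brought into the subject.
Under regularity assumptions, developments have been used to recover the length \cite{HL,BG},
the terminal direction \cite{LX} and the turning number \cite{Dou}.
For arbitrary curves of bounded variation, Medwed \cite{Medwed} recovered the reduced length from the norms of the signature tensors,
and Schell \cite{Schell} recovered it from the first of our two sequences.
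Schell's formula is an input to our proofs, and our distance formula reduces to it when one curve is constant.
The main new step is a differential identity for the second sequence.
It allows us to eliminate the unknown rotation between two curves.
The argument is modelled on the local Borg--Marchenko theorem \cite{Simon},
in which exponentially close Weyl functions force two potentials to agree on an interval.

Section \ref{sec:signature} fixes notation and recalls the results of Diehl and Schell.
The theorems are stated in Section \ref{sec:main}.
Section \ref{sec:explicit} writes out the invariants and discusses their independence,
and Section \ref{sec:application} specializes to polygons.
The longer proofs are collected in Section \ref{sec:appendix}.

\section{The signature of a curve}
\label{sec:signature}

Curves are continuous maps $X:[0,T]\to\R^d$ of bounded variation, with $d=2$ unless we say otherwise.
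Let $T(\R^d)$ be the algebra of polynomials in non-commuting variables $x_1,\dots,x_d$.
Products and powers in this algebra always mean concatenation.
The signature $S(X)$ is the linear functional on $T(\R^d)$ with $\langle S(X),1\rangle=1$ and
\[
  \langle S(X),x_{i_1}\cdots x_{i_n}\rangle=\int_{0<t_1<\dots<t_n<T}dX^{i_1}_{t_1}\cdots dX^{i_n}_{t_n}.
\]
We abbreviate $\phi(X):=\langle S(X),\phi\rangle$.
By the shuffle identity, every polynomial in iterated integrals is again of this form.

Write $X*Y$ for concatenation of curves and $X^{-1}$ for $X$ run backwards.
By Chen's identity, $S$ turns these operations into the product and the inverse of formal series.
A curve is \textit{tree-like} if it factors through a continuous loop in an $\R$-tree.
We have $S(X)=S(Y)$ if and only if $X*Y^{-1}$ is tree-like; see \cite{HL} and \cite[Theorem 1.1]{BGLY}.
Among the curves with signature $S(X)$ there is a shortest one, the \textit{reduced} curve \cite{HL}.
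We denote its length by $\ell(X)$.

\begin{definition}
  Let $G$ be a subgroup of $O(d)$.
  An element $\phi\in T(\R^d)$ is a \textit{$G$-invariant} if $\phi(AX)=\phi(X)$ for all $A\in G$ and all curves $X$.
  A family of $G$-invariants is \textit{complete} if any two curves $X,Y$ on which all its members agree
  satisfy $S(X)=S(AY)$ for some $A\in G$.
  When no group is named, $G=SO(2)$.
\end{definition}

Put $z_1=x_1+ix_2$ and $z_2=x_1-ix_2$.
The main result of \cite{Diehl} says that the rotation invariants are spanned by the real and imaginary parts
of the words containing $z_1$ and $z_2$ equally often.
In order two these give
\[
  I_1=x_1x_1+x_2x_2,\qquad I_2=x_1x_2-x_2x_1 .
\]
The number $I_1(X)$ is half the squared distance between the endpoints,
and $I_2(X)$ is twice the signed area between the curve and its chord.
We shall use only the invariants
\[
  P_n:=I_1^{\,n}\quad(n\ge0),\qquad\qquad Q_n:=I_1^{\,n-1}I_2\quad(n\ge1),
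\]
which have order $2n$.
In dimension $d$ we set $P_n:=(x_1x_1+\dots+x_dx_d)^n$.
Schell \cite[Theorem 3.20]{Schell} proved that every curve in $\R^d$ satisfies
\begin{equation}
  \label{eq:length}
  \ell(X)=\limsup_{n\to\infty}\big|(2n)!\,P_n(X)\big|^{1/2n}.
\end{equation}
For the reader's convenience a short proof is included as Lemma \ref{lem:length}.

\section{Main results}
\label{sec:main}

The function $\ell(X*Y^{-1})$ is a metric on signatures.
If $X$ and $Y$ are reduced, it is the total length that remains after their longest common terminal arc has been removed from both.
The corresponding distance between rotation orbits is
\[
  \delta(X,Y):=\inf_{R\in SO(2)}\ell\big(X*(RY)^{-1}\big).
\]
Our first theorem, together with \eqref{eq:length}, expresses it through $P_n$ and $Q_n$ alone.

\begin{theorem}
  \label{thm:distance}
  For plane curves $X,Y$ let
  \[
    \sigma(X,Y):=\limsup_{n\to\infty}
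    \Big|(2n)!\sum_{j=1}^n\big(Q_j(X)P_{n-j}(Y)-Q_j(Y)P_{n-j}(X)\big)\Big|^{1/2n}.
  \]
  The infimum defining $\delta(X,Y)$ is attained, and
  \[
    \delta(X,Y)=2\max\{\sigma(X,Y),\,\ell(X),\,\ell(Y)\}-\ell(X)-\ell(Y).
  \]
\end{theorem}

If $X$ and $Y$ have the same $P_n$ and $Q_n$, then $\sigma(X,Y)=0$ and $\ell(X)=\ell(Y)$, so $\delta(X,Y)=0$.
Thus the two sequences are complete.
They can be thinned out much further.
Call $\Lambda\subset\N=\{1,2,\dots\}$ a \textit{M\"untz set} if $\sum_{n\in\Lambda}1/n=\infty$.

\begin{theorem}
  \label{thm:muntz}
  The family $\{P_n,Q_n:n\in\Lambda\}$ is complete if and only if $\Lambda$ is a M\"untz set.
  More precisely:
  \begin{enumerate}
    \item[(a)] If $\Lambda_1$ and $\Lambda_2$ are M\"untz sets,
      then $\{P_n:n\in\Lambda_1\}\cup\{Q_n:n\in\Lambda_2\}$ is complete.
    \item[(b)] Suppose that $\Lambda$ is not a M\"untz set, and let $\varepsilon>0$.
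      There are unit speed $C^{1,1}$ curves $X,Y$ of length one, with curvature bounded by $\varepsilon$,
      that agree on all $P_n$ and on all $Q_n$ with $n\in\Lambda$, although $\delta(X,Y)>0$.
  \end{enumerate}
\end{theorem}

The two sets in (a) may be disjoint.
For example, take $P_p$ for the primes $p\equiv1\pmod 4$ and $Q_p$ for the primes $p\equiv3\pmod4$.
This complete family has at most one real invariant in each order, and its orders have density zero.
Neither sequence is complete alone: the $P_n$ do not see reflections, and the $Q_n$ vanish on segments.
We leave open whether a non-M\"untz set $\Lambda_1$ can suffice when $\Lambda_2$ is a M\"untz set.

Part (a) has a counterpart for all compact groups, with less simple invariants.
Here we prove sufficiency only.

\begin{theorem}
  \label{thm:compact}
  Let $d\ge2$ and let $G\subset O(d)$ be a compact group.
  There are integers $k,e_1,\dots,e_k$ and $G$-invariants $\phi^i_n$, homogeneous of order $2n+e_i$ $(1\le i\le k,\ n\in\N)$,
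  such that
  \[
    \{\phi^i_n: 1\le i\le k,\ n\in\Lambda_i\}
  \]
  is complete for all M\"untz sets $\Lambda_1,\dots,\Lambda_k$.
  For $G=O(d)$ and $G=SO(d)$ one can take $k=d$.
\end{theorem}

\section{Explicit construction}
\label{sec:explicit}

\subsection{The invariants up to order six}

With $i_1\dots i_n$ standing for $x_{i_1}\cdots x_{i_n}$, the sequences begin
\begin{align*}
  P_1&=11+22,\\
  Q_1&=12-21,\\
  P_2&=1111+1122+2211+2222,\\
  Q_2&=1112-1121+2212-2221,\\
  P_3&=111111+111122+112211+112222+221111+221122+222211+222222,\\
  Q_3&=111112-111121+112212-112221+221112-221121+222212-222221.
\end{align*}
These are $6$ elements of a space of dimension $2+6+20=28$.

\subsection{Algebraic independence}

By Theorem \ref{thm:muntz}, each of our invariants is determined by the others.
Nevertheless, no polynomial relation holds among them.

\begin{proposition}
  \label{prop:independent}
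  Given real numbers $p_1,\dots,p_N,q_1,\dots,q_N$ with $p_1>0$,
  there is a polygon $X$ with $P_n(X)=p_n$ and $Q_n(X)=q_n$ for $1\le n\le N$.
\end{proposition}

On the other hand, the $P_n$ and $Q_n$ do not generate all invariants under the shuffle product.
They all vanish, for $n\ge1$, on the nontrivial group-like series
\begin{equation}
  \label{eq:rough}
  \exp\big([x_1,[x_2,[x_1,x_2]]]\big);
\end{equation}
see Remark \ref{rem:rough}.
This series is the signature of a rough path of step four.
So, unlike the result of \cite{Diehl}, our theorems are not purely algebraic, and some regularity of the curve is needed.

\section{Application to polygonal strokes}
\label{sec:application}

Sampled strokes are polygons.
Their invariants can be computed without forming the signature.
Introduce the generating series
\begin{equation}
  \label{eq:series}
  h=\sum_{n\ge0}\lambda^{2n}P_n(X),\qquad
  r_i=\sum_{n\ge0}\lambda^{2n+1}(P_nx_i)(X),\qquad
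  W=\sum_{n\ge1}\lambda^{2n-1}Q_n(X),
\end{equation}
and let $r$ be the vector with entries $r_i$.
Let $h_t,r_t,W_t$ be the series of $X|_{[0,t]}$.
By the definition of iterated integrals,
\begin{equation}
  \label{eq:ode}
  dh_t=\lambda\,r_t\cdot dX_t,\qquad dr_t=\lambda\,h_t\,dX_t,\qquad dW_t=\det(r_t,dX_t),
\end{equation}
with initial values $1,0,0$.
Appending an edge of length $s$ and unit direction $e$ therefore replaces $(h,r,W)$ by
\begin{equation}
  \label{eq:update}
  \Big(h\cosh\lambda s+a\sinh\lambda s,\quad
  r+\big(h\sinh\lambda s+a(\cosh\lambda s-1)\big)e,\quad
  W+s\det(r,e)\Big),
\end{equation}
where $a=r\cdot e$.
Given the lengths and directions of $m$ edges, all $P_n,Q_n$ with $n\le N$ are thus obtained in $O(mN^2)$ arithmetic operations.

For polygons of bounded size, finitely many orders suffice, and they can be chosen freely.

\begin{corollary}
  Let $X,Y$ be polygons with at most $m$ edges.
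  If $P_n(X)=P_n(Y)$ for $3^m-1$ values of $n\ge1$, and $Q_n(X)=Q_n(Y)$ for $3^m-1$ values of $n\ge1$,
  then $S(X)=S(RY)$ for a rotation $R$.
\end{corollary}

\begin{proof}
  By \eqref{eq:update}, $h$ and $W$ are real linear combinations of the functions $e^{\lambda\omega}$,
  where $\omega=\sum_j\epsilon_js_j$, the $s_j$ are the edge lengths and $\epsilon_j\in\{0,\pm1\}$.
  There are at most $(3^m-1)/2$ nonzero values of $|\omega|$.
  Hence $(2n)!\,(P_n(X)-P_n(Y))$ and $(2n-1)!\,(Q_n(X)-Q_n(Y))$ are, for $n\ge1$,
  real exponential sums in $n$ with at most $3^m-1$ terms.
  By Rolle's theorem such a sum vanishes identically or has at most $3^m-2$ real zeros.
  Now apply Theorem \ref{thm:distance}.
\end{proof}

To illustrate Theorem \ref{thm:distance}, let $X$ have two edges of lengths $s_1,s_2$ with turning angle $\alpha\in(0,\pi)$,
and let $Y$ be a segment of length $s$.
Then $W_X=s_2\sin\alpha\,\sinh\lambda s_1$, $W_Y=0$ and $h_Y=\cosh\lambda s$, so $\sigma(X,Y)=s_1+s$.
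The theorem gives $\delta(X,Y)=s_1+|s-s_2|$.
This value is realized by aligning $Y$ with the last edge of $X$.

\section{Appendix}
\label{sec:appendix}

We need two pieces of notation.
Their properties are established in Lemmas \ref{lem:development}--\ref{lem:length}, which follow the main proofs and do not depend on them.

For $v\in\R^d$ let $B(v)=\left(\begin{smallmatrix}0&v^\top\\ v&0\end{smallmatrix}\right)$, with rows and columns indexed by $0,\dots,d$.
The \textit{development} $M_X(\lambda)$, $\lambda\in\C$, is the terminal value of the solution of $dM_t=\lambda M_tB(dX_t)$, $M_0=I$.
Its top row solves the first two equations of \eqref{eq:ode}, which hold in every dimension. So
\[
  M_X=\begin{pmatrix}h&r^\top\\ c&K\end{pmatrix}
\]
with $h,r$ as in \eqref{eq:series}.
Primes denote derivatives in $\lambda$, and the dot product is extended bilinearly to $\C^d$.
For $d=2$ we put $J:=[B(\mathbf e_1),B(\mathbf e_2)]$, where $\mathbf e_1,\mathbf e_2$ is the standard basis.
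Its only nonzero block is the lower right one, $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

Let $\cB$ be the algebra of entire functions satisfying $|f(\lambda)|\le Ce^{C|\Re\lambda|}$ for some $C$.
By Cauchy's estimate it is closed under differentiation.
We use the theorem of Ahlfors and Heins \cite{AH}; see also \cite[Sections 6.2 and 7.2]{Boas}.
For each nonzero $f\in\cB$ it gives a real number $\tau(f)$ with the following properties.
\begin{enumerate}
  \item[(AH1)] $|f(\lambda)|\le e^{\tau(f)\Re\lambda}\sup_{i\R}|f|$ for $\Re\lambda\ge0$.
  \item[(AH2)] For every $\theta\in(-\pi/2,\pi/2)$ we have $t^{-1}\log|f(te^{i\theta})|\to\tau(f)\cos\theta$
    as $t\to\infty$ outside a set of finite logarithmic measure.
    For almost every $\theta$ no exceptional set is needed.
\end{enumerate}
Let $\cF$ be the field of fractions of $\cB$, and set $\tau(f_1/f_2)=\tau(f_1)-\tau(f_2)$ and $\tau(0)=-\infty$.
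A finite union of exceptional sets has finite logarithmic measure.
Hence $\tau$ is well defined on $\cF$, (AH2) holds for its nonzero elements, and
\begin{equation}
  \label{eq:valuation}
  \tau(fg)=\tau(f)+\tau(g),\qquad \tau(f+g)\le\max\{\tau(f),\tau(g)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
  Objects belonging to $Y$ carry a tilde.
  Put $\ell=\ell(X)$, $\tilde\ell=\ell(Y)$, $\mu=\min\{\ell,\tilde\ell\}$ and
  \[
    \Delta:=W\tilde h-\tilde Wh .
  \]
  This is an odd element of $\cB$, and its coefficient of $\lambda^{2n-1}$ is the sum in the definition of $\sigma$.
  So $\sigma(X,Y)=\max\{\tau(\Delta),0\}$ by Lemma \ref{lem:type}(c).

  If $\tilde\ell=0$, then $\Delta=W$ and $\tau(W)\le\ell$ by Lemma \ref{lem:development}.
  Both sides of the formula then equal $\ell$, and every rotation attains the infimum.
  The case $\ell=0$ is symmetric. From now on let $\mu>0$.

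  \emph{Step 1: the invariants.}
  By Lemma \ref{lem:length}, $\tau(h)=\ell$, and hence $\tau(h^2-1)=2\ell$.
  Put $\xi=r_1+ir_2$, $\xi^*=r_1-ir_2$ and $w=\xi/h$.
  On the real axis $|\xi|^2=|c|^2=h^2-1$.
  Thus $\tau(w)=0$ and $\tau(c_i)\le\ell$.
  We have $\xi\xi^*=h^2-1$ and $\xi'\xi^*=hh'+i\det(r,r')$.
  Together with the identity \eqref{eq:identity} of Lemma \ref{lem:development}, this gives
  \[
    \frac{w'}{w}=\frac{hh'+i\det(r,r')}{h^2-1}-\frac{h'}{h}=\frac{iW}{h}+E,
    \qquad E:=\frac{h'+i\det(c,c')}{h(h^2-1)} .
  \]
  By Lemma \ref{lem:type}(a), $\tau(E)\le2\ell-3\ell=-\ell$.
  The same holds for $Y$.
  The quotient $f:=w/\tilde w$ therefore satisfies $\tau(f)=0$ and
  \begin{equation}
    \label{eq:first}
    \frac{f'}{f}=\frac{i\Delta}{h\tilde h}+(E-\tilde E),\qquad \tau(E-\tilde E)\le-\mu .
  \end{equation}
  Since $\tau(f')\le\tau(f)$, it follows that $\tau(\Delta)\le\ell+\tilde\ell$.
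  So
  \[
    b:=\min\{\ell+\tilde\ell-\tau(\Delta),\,\mu\}=\ell+\tilde\ell-\max\{\sigma(X,Y),\ell,\tilde\ell\}
  \]
  lies in $[0,\mu]$.
  For $0<a\le\mu$, \eqref{eq:valuation} and \eqref{eq:first} show that
  \begin{equation}
    \label{eq:equivA}
    b\ge a\iff\tau(f')\le-a .
  \end{equation}

  \emph{Step 2: the distance.}
  For $|\gamma|=1$ let $R_\gamma$ be multiplication by $\gamma$ on $\R^2=\C$.
  Define $a_\gamma$ by
  \[
    \ell\big(X*(R_\gamma Y)^{-1}\big)=\ell+\tilde\ell-2a_\gamma .
  \]
  The triangle inequality gives $a_\gamma\in[0,\mu]$.
  By Lemmas \ref{lem:development} and \ref{lem:length}, the left side equals $\tau(H_\gamma)$, where
  \[
    H_\gamma=h\tilde h-r\cdot R_\gamma\tilde r=h\tilde h-\tfrac12\big(\gamma^{-1}\xi\tilde\xi^*+\gamma\,\xi^*\tilde\xi\big).
  \]
  Inserting $\xi^*/h=(1-h^{-2})/w$ and its analogue for $Y$, we find
  \[
    \frac{H_\gamma}{h\tilde h}=-\frac{(f-\gamma)^2}{2\gamma f}+\frac{f}{2\gamma\tilde h^2}+\frac{\gamma}{2fh^2}.
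  \]
  The last two terms have $\tau\le-2\mu$.
  Hence, for $0<a\le\mu$,
  \begin{equation}
    \label{eq:equivB}
    a_\gamma\ge a\iff\tau(f-\gamma)\le-a .
  \end{equation}

  \emph{Step 3: comparison.}
  Let $0<a\le\mu$.
  By Lemma \ref{lem:type}(a) and (b), $\tau(f')\le-a$ holds if and only if $\tau(f-\gamma)\le-a$ for some $\gamma\in\C$.
  Such a $\gamma$ has modulus one.
  Indeed, (AH2) provides a real sequence $\lambda_k\to\infty$ along which $f\to\gamma$, $h\to\infty$ and $\tilde h\to\infty$,
  and on the real axis $|f|^2=(1-h^{-2})/(1-\tilde h^{-2})$.

  So by \eqref{eq:equivA} and \eqref{eq:equivB}, $b\ge a$ if and only if $a_\gamma\ge a$ for some $|\gamma|=1$.
  Since $b$ and all $a_\gamma$ lie in $[0,\mu]$, the numbers $a_\gamma$ have a maximum, and it is $b$.
  Thus $\delta(X,Y)=\ell+\tilde\ell-2b$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:muntz}]
  (a) Suppose that $X$ and $Y$ agree on the given family.
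  The functions $h_X-h_Y$ and $W_X-W_Y$ lie in $\cB$ and vanish at $0$. The first is even and the second is odd.
  By Lemma \ref{lem:muntz} both are zero.
  So all $P_n$ and $Q_n$ agree, and Theorem \ref{thm:distance} applies.

  (b) We may assume $\varepsilon\le1/4$.
  We show that near a segment the function $W$ can be prescribed.
  Let $\kappa$ belong to the Banach space of bounded real Borel functions on $(0,1)$, with the supremum norm.
  Let $X$ be the curve on $[0,1]$ with unit tangent $e_t=(\cos\int_0^t\kappa,\ \sin\int_0^t\kappa)$.
  Put $a_t=r_t\cdot e_t$ and $b_t=\det(r_t,e_t)$.
  Then \eqref{eq:ode} becomes
  \[
    \partial_th=\lambda a,\qquad \partial_ta=\lambda h-\kappa b,\qquad \partial_tb=\kappa a,\qquad \partial_tW=b .
  \]
  Consequently $W=\int_0^1(1-t)\kappa(t)a_t\,dt$ and
  \[
    a_t=\sinh\lambda t-\int_{0<u<s<t}\cosh\big(\lambda(t-s)\big)\,\kappa(s)\kappa(u)\,a_u\,du\,ds .
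  \]
  Iterating this Volterra equation gives the absolutely convergent expansion
  \[
    W=\sum_{j\ge0}(-1)^j\!\!\int\limits_{0<t_0<\dots<t_{2j}<1}\!\!(1-t_{2j})\,\sinh(\lambda t_0)
    \prod_{i=1}^j\cosh\big(\lambda(t_{2i}-t_{2i-1})\big)\prod_{i=0}^{2j}\kappa(t_i)\,dt_i .
  \]

  Let $j\ge1$.
  The product of the hyperbolic functions is the average over $\epsilon\in\{\pm1\}^j$ of $\sinh\lambda y$, where
  \begin{equation}
    \label{eq:y}
    y=t_0+\sum_{i=1}^j\epsilon_i(t_{2i}-t_{2i-1}).
  \end{equation}
  On the domain of integration $|y|\le t_{2j}$.
  For each $\epsilon$ we use $y$ in place of $t_0$ as a variable of integration.
  The $j$th integral becomes $\int_{-1}^1(1-|y|)\,G_j(\kappa)(y)\sinh\lambda y\,dy$, where
  \[
    G_j(\kappa)(y)=2^{-j}\sum_\epsilon\int_{0<t_1<\dots<t_{2j}<1}
    \mathbf 1_{\{0<t_0<t_1\}}\,\frac{1-t_{2j}}{1-|y|}\,\prod_{i=0}^{2j}\kappa(t_i)\;dt_1\cdots dt_{2j}
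  \]
  and $t_0$ is determined by \eqref{eq:y}.
  The fraction is at most one wherever the indicator is nonzero.
  So $G_j$ is the diagonal of a $(2j+1)$-linear map of norm at most $1/(2j)!$.
  Folding $(-1,1)$ onto $(0,1)$, we obtain
  \begin{equation}
    \label{eq:W}
    W(\lambda)=\int_0^1(1-y)\,\big(\kappa+\mathcal N(\kappa)\big)(y)\,\sinh\lambda y\,dy,
  \end{equation}
  where $\mathcal N(\kappa)(y)=\sum_{j\ge1}(-1)^j\big(G_j(\kappa)(y)-G_j(\kappa)(-y)\big)$.
  We have $\mathcal N(0)=0$.
  On the ball $\|\kappa\|\le\varepsilon$, the Lipschitz constant of $\mathcal N$ is at most
  \[
    \sum_{j\ge1}\frac{2(2j+1)\varepsilon^{2j}}{(2j)!}<\frac12 .
  \]
  By the contraction principle, $\kappa+\mathcal N(\kappa)=g$ has a solution in this ball whenever $\|g\|\le\varepsilon/2$.

  It remains to choose $g$.
  By M\"untz's theorem \cite[Theorem 15.26]{Rudin}, the functions $1$ and $y^{2n}$, $n\in\Lambda$, do not span a dense subspace of $C[0,1/2]$.
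  Let $\nu$ be a nonzero real measure on $[0,1/2]$ that annihilates them, and put $\varphi(y)=\nu([0,y])$.
  This function is bounded, vanishes for $y\ge1/2$, and is not zero almost everywhere.
  By Fubini's theorem, $\int_0^1\varphi(y)y^{2n-1}dy=0$ for $n\in\Lambda$.
  Let $g$ be a small nonzero multiple of $\varphi(y)/(1-y)$, and let $X$ be the resulting curve.

  By \eqref{eq:W}, $Q_n(X)=0$ for $n\in\Lambda$.
  The sine transform is injective, so $W\ne0$, and $Q_m(X)\ne0$ for some $m$.
  The mirror image $Y=(X^1,-X^2)$ satisfies $P_n(Y)=P_n(X)$ and $Q_n(Y)=-Q_n(X)$ for all $n$.
  Thus $X$ and $Y$ agree on the required invariants but not on the invariant $Q_m$.
  Since the infimum defining $\delta$ is attained, $\delta(X,Y)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
  Put $g_{ij}=r^{(i)}\cdot r^{(j)}$.
  For $G=O(d)$ we use the $d$ functions
  \begin{equation}
    \label{eq:list}
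    g_{00},\quad g_{00}\,g_{11},\quad\dots,\quad g_{00}\,g_{d-1,d-1}.
  \end{equation}
  For $G=SO(d)$ we replace the last one by $\det(r,r',\dots,r^{(d-1)})$.
  For any other $G$, recall the classical facts that the algebra of $G$-invariant polynomials on $(\R^d)^d$
  is finitely generated and separates orbits.
  Choose generators $f_\alpha$ that are homogeneous in each vector argument,
  and add the functions $g_{00}\,f_\alpha(r,\dots,r^{(d-1)})$ to \eqref{eq:list}.

  Each function in these lists lies in $\cB$, vanishes at $0$, and is even or odd.
  Let $\phi^i_n$ be the coefficient of $\lambda^{2n}$, respectively $\lambda^{2n-1}$, in the $i$th function.
  By \eqref{eq:series} and the shuffle identity it is a homogeneous element of $T(\R^d)$ of order $2n+e_i$, with $e_i$ independent of $n$.
  It is $G$-invariant because $r_{AX}=Ar_X$ for $A\in O(d)$.

  Suppose that $X$ and $Y$ agree on the family, and mark the objects of $Y$ with a tilde.
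  By Lemma \ref{lem:muntz} the listed functions agree. In particular $h=\tilde h$, since $g_{00}=h^2-1$ and $h(0)=1$.
  It suffices to find $A\in G$ with $r=A\tilde r$.
  Indeed, then $h_{X*(AY)^{-1}}=h^2-r\cdot r=1$, and Lemma \ref{lem:length} gives $S(X)=S(AY)$.
  If $g_{00}=0$, then $r=\tilde r=0$ and we are done.
  Otherwise we cancel the factors $g_{00}$ and use the argument of Frenet.

  \emph{The group $O(d)$.}
  We have $g_{ij}=g_{ji}$ and $g_{ij}'=g_{i+1,j}+g_{i,j+1}$.
  By induction on $i+j$, the functions $g_{00},\dots,g_{pp}$ therefore determine all $g_{ij}$ with $i+j\le2p+1$.
  Here $p=d-1$.
  Let $U$ be the span of $r(\R)$ and $s=\dim U$.
  By the Wronskian criterion for analytic functions, $r,\dots,r^{(s-1)}$ is a basis of $U$ for real $\lambda$ outside a discrete set.
  So $s$ is the generic rank of $(g_{ij})_{i,j<d}$, and $s=\tilde s$.

  Near a generic real point $\lambda_0$ we have $r^{(s)}=\sum_{i<s}\beta_ir^{(i)}$,
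  where the analytic functions $\beta_i$ are determined by the $g_{ij}$ with $i<s$, $j\le s$.
  Hence $\tilde r$ solves the same differential equation.
  Since the Gram matrices agree, some $A\in O(d)$ maps $\tilde r^{(i)}(\lambda_0)$ to $r^{(i)}(\lambda_0)$ for all $i<s$.
  Then $r=A\tilde r$ near $\lambda_0$, and so everywhere.

  \emph{The group $SO(d)$.}
  Now $p=d-2$, so all entries of $(g_{ij})_{i,j<d}$ except the last diagonal one are known.
  If the leading minor of size $d-1$ is not identically zero,
  that entry is recovered from $\det(g_{ij})=\det(r,\dots,r^{(d-1)})^2$.
  If the minor vanishes identically, then $s,\tilde s\le d-2$.
  Both then equal the generic rank of the leading block, and the missing entry is not needed.
  In either case $r=A\tilde r$ with $A\in O(d)$.
  If $s=d$, equality of the determinants forces $\det A=1$.
  If $s<d$, we arrange $\det A=1$ by changing $A$ on $\tilde U^\perp$.

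  \emph{Other groups.}
  The first case gives $r=A_0\tilde r$ with $A_0\in O(d)$.
  Since the $f_\alpha$ separate orbits, some $A\in G$ maps $\tilde r^{(i)}(\lambda_0)$ to $r^{(i)}(\lambda_0)$ for all $i<d$.
  For generic $\lambda_0$ the former vectors span $\tilde U$.
  So $A=A_0$ on $\tilde U$, and $r=A\tilde r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:independent}]
  We compute modulo $\lambda^{2N+1}$.
  Let $\mathfrak n$ consist of the sums $\sum_{k=1}^{2N}\lambda^kA_k$ with $A_k\in B(\R^2)$ for odd $k$ and $A_k\in\R J$ for even $k$.
  Since $[J,B(v)]=B(J_0v)$, this is a nilpotent Lie algebra generated by $\lambda B(\mathbf e_1)$ and $\lambda B(\mathbf e_2)$.
  By Chow's theorem (see \cite[Theorem 7.28]{FV}), every element of $\exp\mathfrak n$ is a finite product of matrices $\exp\lambda B(v)$.
  It is therefore the truncated development of a polygon.

  For $u_1,\dots,u_N\in\R^2$ put
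  \[
    u=\sum_{n=1}^N u_n\lambda^{2n-2},\qquad q=\sum_{n=1}^N q_n\lambda^{2n-1},\qquad Z=B(u)+qJ,
  \]
  and solve $M'=ZM$, $M(0)=I$.
  The path $s\mapsto M(s\lambda)$ has logarithmic derivative $\lambda Z(s\lambda)\in\mathfrak n$.
  So the truncation of $M$ lies in $\exp\mathfrak n$ and comes from a polygon $X$.
  By \eqref{eq:Z} below, $Q_n(X)=q_n$ for $n\le N$.

  The first column of $M'=ZM$ reads $h'=u\cdot c$, $c'=hu+qJ_0c$.
  Comparing coefficients gives $P_1(X)=|u_1|^2/2$ and, for $2\le n\le N$,
  \[
    P_n(X)=\frac{u_1\cdot u_n}{2n-1}+\big(\text{a polynomial in }u_1,\dots,u_{n-1},q_1,\dots,q_N\big).
  \]
  As $p_1>0$, we can choose $u_1\ne0$ and then $u_2,\dots,u_N$ in turn so that $P_n(X)=p_n$.
\end{proof}

\begin{remark}
  \label{rem:rough}
  We have $[B(\mathbf e_2),J]=-B(\mathbf e_1)$.
  So the substitution $x_i\mapsto\lambda B(\mathbf e_i)$ sends the series \eqref{eq:rough} to $I$.
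  By Chow's theorem each truncation of that series is a truncated signature.
  It follows from $h=M_{00}$ and \eqref{eq:Z} that $P_n$ and $Q_n$ vanish on it for $n\ge1$.
  The squared Euclidean norm of the fourth level is a rotation invariant that does not vanish on it.
\end{remark}

\begin{lemma}
  \label{lem:development}
  Let $\eta=\operatorname{diag}(1,-1,\dots,-1)$.
  For curves in $\R^d$ we have $M_{X*Y}=M_XM_Y$ and
  \[
    \|M_X(\lambda)\|\le e^{\ell(X)|\Re\lambda|},\qquad
    M_X(-\lambda)=\eta M_X(\lambda)\eta,\qquad
    M_{X^{-1}}=M_X^{-1}=\eta M_X^\top\eta .
  \]
  For real $\lambda$ the matrix $M_X(\lambda)$ lies in $SO^+(1,d)$.
  In particular, each entry of $M_X$ is an even or odd element of $\cB$, and
  \[
    r\cdot r=c\cdot c=h^2-1,\qquad h_{X*Y^{-1}}=h_Xh_Y-r_X\cdot r_Y .
  \]
  If $d=2$, then $|W(\lambda)|\le\ell(X)e^{\ell(X)|\Re\lambda|}$, there is an entire $u:\C\to\C^2$ with
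  \begin{equation}
    \label{eq:Z}
    M_X'M_X^{-1}=B(u)+WJ,
  \end{equation}
  and
  \begin{equation}
    \label{eq:identity}
    (h^2-1)\,W=h\det(r,r')-\det(c,c').
  \end{equation}
\end{lemma}

\begin{proof}
  The functions $M_X$ and $W$ depend only on $S(X)$, so we may take $X$ reduced.
  The matrix $B(v)$ is real symmetric of norm $|v|$, and $\eta B(v)\eta=-B(v)$.
  This gives the norm bound and the symmetries for $\exp\lambda B(v)$.
  They pass to products, and then to $M_X$ by approximation with inscribed polygons.
  Multiplicativity is Chen's identity.
  The bound on $W$ follows from \eqref{eq:ode}.

  Let $d=2$. By analyticity we may take $\lambda$ real.
  Every element of $SO^+(1,2)$ is a product of a rotation, a boost and a rotation.
  Its blocks thus have the form
  \[
    c=\sinh\rho\;R_1\mathbf e_1,\qquad r=\sinh\rho\;R_2^\top\mathbf e_1,\qquad K=R_1\operatorname{diag}(\cosh\rho,1)R_2,
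  \]
  with $R_1,R_2\in SO(2)$.
  Hence, for all $v\in\R^2$,
  \begin{equation}
    \label{eq:cofactor}
    \det(c,Kv)=\det(r,v),\qquad \det(r,K^\top v)=\det(c,v).
  \end{equation}
  Variation of constants gives $M_X'M_X^{-1}=\int_0^TM_tB(dX_t)M_t^{-1}$, an element of $\mathfrak{so}(1,2)=B(\R^2)\oplus\R J$.
  The lower right block of $MB(v)M^{-1}$ is
  \[
    c(Kv)^\top-(Kv)c^\top=\det(c,Kv)J_0=\det(r,v)J_0 .
  \]
  With \eqref{eq:ode} this proves \eqref{eq:Z}.

  From \eqref{eq:Z} we read off $r'=K^\top u$ and $c'=hu+WJ_0c$.
  By \eqref{eq:cofactor}, $\det(r,r')=\det(c,u)$.
  Also $\det(c,c')=h\det(c,u)-W\,c\cdot c$.
  These two equations give \eqref{eq:identity}.
\end{proof}

\begin{lemma}
  \label{lem:type}
  \begin{enumerate}
    \item[(a)] For $f\in\cF$ we have $\tau(f')\le\tau(f)$.
    \item[(b)] If $f\in\cF$ and $\tau(f')<0$, then $\tau(f-\gamma)\le\tau(f')$ for some $\gamma\in\C$.
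    \item[(c)] If $f\in\cB$ is nonzero and even or odd, then $\tau(f)$ equals its exponential type $\limsup_n|f^{(n)}(0)|^{1/n}$.
      If this number is zero, $f$ is constant.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) For $f\in\cB$, apply (AH1) and Cauchy's estimate on unit discs centred at real $\lambda\ge1$.
  For $f=f_1/f_2$, use $f'/f=f_1'/f_1-f_2'/f_2$ and \eqref{eq:valuation}.

  (b) We may assume $f'\ne0$. Put $a=-\tau(f')>0$.
  Choose $\theta$ for which (AH2) holds for $f'$ with no exceptional set.
  Then $|f'(te^{i\theta})|\le e^{-at\cos\theta+o(t)}$ for all large $t$. In particular $f$ has no poles far out on this ray.
  By integration, $f$ has a limit $\gamma$ along the ray, and $|f(te^{i\theta})-\gamma|\le e^{-at\cos\theta+o(t)}$.
  If $f\neq\gamma$, the first part of (AH2), which holds on every ray, gives $\tau(f-\gamma)\le-a$.

  (c) By parity and (AH1), $|f(\lambda)|\le Ce^{\tau(f)|\Re\lambda|}$ on all of $\C$.
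  If $\tau(f)\le0$, then $f$ is constant by Liouville's theorem, and $\tau(f)=0$.
  Otherwise this bound and (AH2) show that the exponential type is $\tau(f)$.
  The expression for the type in terms of Taylor coefficients is standard \cite[Section 2.2]{Boas}.
\end{proof}

The next lemma adapts the complex analytic proof of M\"untz's theorem \cite[Chapter 15]{Rudin}.

\begin{lemma}
  \label{lem:muntz}
  Let $\epsilon\in\{0,1\}$ and $f=\sum_{n\ge1}f_n\lambda^{2n-\epsilon}\in\cB$.
  If $f_n=0$ for all $n$ in a M\"untz set $\Lambda$, then $f=0$.
\end{lemma}

\begin{proof}
  By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, $f(\lambda)=\langle\nu,e^{\lambda x}\rangle$
  for a distribution $\nu$ of some finite order $k$, supported in an interval $(-L,L)$ with $L>1$.
  It has the same parity as $f$.
  The function $\Phi(z)=\langle\nu,x_+^z\rangle$ is holomorphic for $\Re z>k+1$,
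  and $z^{-k}L^{-z}\Phi(z)$ is bounded there.
  By parity, for $m=2n-\epsilon>k+1$,
  \[
    2\Phi(m)=\langle\nu,x^m\rangle=m!\,f_n .
  \]
  The zeros coming from $n\in\Lambda$ violate the Blaschke condition for the half-plane, so $\Phi=0$.
  Hence $f$ is a polynomial.
  It is bounded on $i\R$ and vanishes at $0$, so it is zero.
\end{proof}

By Lemma \ref{lem:type}(c), the last lemma is Schell's formula \eqref{eq:length}.
Its proof below uses the familiar degeneration of hyperbolic space to a tree, as in \cite{MS}.

\begin{lemma}[Schell \cite{Schell}]
  \label{lem:length}
  Every curve $X$ in $\R^d$ satisfies $\tau(h_X)=\ell(X)$.
\end{lemma}

\begin{proof}
  Lemma \ref{lem:development} gives $\tau(h_X)\le\ell(X)$.
  For the converse, let $\cG$ be the group of all developments and put $D(M,N)=\tau\big((M^{-1}N)_{00}\big)$.
  For real $\lambda$ we have $(M^{-1}N)_{00}=\cosh\rho$ and $\|M^{-1}N\|=e^\rho$,
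  where $\rho$ is the hyperbolic distance between the images of $(1,0,\dots,0)$ under $M(\lambda)$ and $N(\lambda)$.
  On any finite subset of $\cG$, (AH2) exhibits $D$ as the limit of $\rho/\lambda$ along a single sequence $\lambda_k\to\infty$.
  Hyperbolic space satisfies the four point condition up to an additive constant.
  So $D$ is a pseudometric that satisfies it exactly.

  Every entry of $M^{-1}N$ has $\tau\le D(M,N)$, because $e^\rho\le2\cosh\rho$.
  By Lemma \ref{lem:type}(c) the entries have exponential type at most $D(M,N)$, and they are constant if $D(M,N)=0$.
  As developments equal $I$ at $\lambda=0$, it follows that $D$ is a metric.

  The map $\psi(M_X):=r_X'(0)=X_T-X_0$ is a homomorphism from $\cG$ to $\R^d$.
  For a real unit vector $v$ we have $|r_X\cdot v|\le1$ on $i\R$.
  Bernstein's inequality \cite[Section 11.1]{Boas} gives $|r_X'(0)\cdot v|\le D(I,M_X)$.
  So $\psi$ is $1$-Lipschitz.

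  The path $t\mapsto M_t=M_{X|_{[0,t]}}$ is continuous for $D$, since $D(M_s,M_t)\le\ell(X|_{[s,t]})$.
  Hence $\cG$ is connected, and so it is an $\R$-tree \cite[Theorem 3.40]{Evans}.
  Let $Y$ be the image under $\psi$ of the geodesic from $I$ to $M_X$.
  Its length is at most $\tau(h_X)$.
  Up to translation, $X*Y^{-1}$ is the image under $\psi$ of a loop in $\cG$, so it is tree-like.
  Therefore $S(X)=S(Y)$ and $\ell(X)\le\tau(h_X)$.
\end{proof}

\end{document}
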